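# Exact Results for the Rényi Entanglement of Purification of Rank-Two States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Rényi entanglement of purification of a finite dimensional bipartite state of rank at most two equals the smaller of its two marginal Rényi entropies. This holds for every order $0\le p\le\infty$, including the von Neumann case. It also gives the constrained maximal output norm $\upsilon_p$, $1\le p\le\infty$, of every completely positive map with a qubit input. Both formulas follow from a majorization theorem: when a channel acts on the qubit $B$ of a state $\rho^{AB}$, the output spectrum is majorized by a mixture of the spectra of $\rho^A$ and $\rho^{AB}$, with a weight that depends only on the channel. For qubit-to-qubit channels we determine all possible weights. As consequences, we obtain the single-copy dense coding advantage for a qubit sender, confirming a numerical observation from 2001, and the multipartite von Neumann entanglement of purification of all rank-two states. Examples show that the bipartite formula extends neither to rank three nor to tensor powers.

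## I. Introduction and Problem Statement

Terhal, Horodecki, Leung and DiVincenzo [1] proposed to measure the total correlations of a state $\rho^{AC}$ by the least entanglement among its purifications. Fix one purification $|\psi\rangle^{ACB}$ and split $B$ between the two parties by an isometry $U:B\to E\otimes F$. This defines the channel $\Lambda(X)=\operatorname{Tr}_F UXU^\dagger$. The entanglement of purification of Rényi order $p$ is

$$
\mathrm{EoP}_p(A:C)_\rho:=\inf_U S_p(AE)_{U\psi}=\inf_{\Lambda}S_p\big((\mathrm{id}_A\otimes\Lambda)(\rho^{AB})\big). \tag{1}
$$

Two choices are always available: $\Lambda$ can discard $B$ or keep it. Since $S_p(AB)=S_p(C)$, they give

$$
\mathrm{EoP}_p(A:C)_\rho\le\min\{S_p(\rho^A),S_p(\rho^C)\}. \tag{2}
$$

Faraji and Baghali Khanian [2] expressed (1), for $p>1$, through the constrained maximal output norm

$$
\upsilon_p(\Omega):=\sup_\Lambda\big\|(\Omega\otimes\Lambda)(\Phi_d)\big\|_p .
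$$

Here $\Omega$ is a completely positive (CP) map with input dimension $d$, and $\Phi_d$ is the maximally entangled state. In this language (2) reads

$$
\upsilon_p(\Omega)\ge\max\big\{\|\Omega(I_d/d)\|_p,\ \|(\Omega\otimes\mathrm{id})(\Phi_d)\|_p\big\}. \tag{3}
$$

They computed $\upsilon_2(\Omega)$ and proved its multiplicativity under tensor powers whenever $\Omega^\dagger\circ\Omega=a\,\mathrm{id}+b\operatorname{Tr}[\cdot]I_d$ with $a,b\ge0$. For all these maps, (3) is an equality at $p=2$. Their proof uses both the algebraic form of $\Omega$ and the swap trick for the purity. We ask whether the same conclusion can hold without either ingredient.

**Problem 1 (Trivial splittings).** For which dimensions of the purifying system are (2) and (3) equalities for every state, every CP map and every order?

Exact values of (1) are known for a few families.

- At $p=1$ they include states supported on the symmetric or antisymmetric subspace [3] and an interval of two-qubit Werner states [5].
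- At $p=2$ they include the states of [2] and the symmetric Werner state [6].
- At all orders, Negari and Baghali Khanian [4] solved classical two-qubit states and binary classical-quantum states. There a purification of Schmidt rank at most two is optimal, so it is enough to control one eigenvalue.

For rank-two states of two qubits, equality in (2) at $p=1$ can also be deduced from weak monotonicity, because qubit channels with a qubit environment are degradable or antidegradable [7]. That dichotomy fails for larger $A$ and $C$.

The closest earlier question arose in dense coding. Horodecki, Horodecki, Horodecki, Leung and Terhal [8] asked whether a sender can raise the positive part of the coherent information other than by discarding a subsystem. Their numerics suggested that this is impossible for two-qubit states. Horodecki and Piani [9] related this optimization to (1) and left it open even for two-qubit Werner states. We know of no later proof.

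We obtain three main results. First, for every channel $\Lambda$ whose input $B$ is a qubit, there is an $\alpha\in[0,1]$ such that

$$
\lambda\big((\mathrm{id}_A\otimes\Lambda)(\rho^{AB})\big)\ \prec\ \alpha\,\lambda(\rho^A)+(1-\alpha)\,\lambda(\rho^{AB}) \tag{4}
$$

for all systems $A$ and all states $\rho^{AB}$. Here $\lambda(\cdot)$ is the ordered spectrum and $\prec$ denotes majorization. When the output is also a qubit, we find all weights $\alpha$ with this property.

Second, every state of rank at most two satisfies

$$
\mathrm{EoP}_p(A:C)_\rho=\min\{S_p(\rho^A),S_p(\rho^C)\},\qquad 0\le p\le\infty, \tag{5}
$$

in all finite local dimensions. The formula fails in rank three, so the answer to Problem 1 is $\dim B\le2$. The case $p=1$ proves the statement suggested by the numerics of [8], for a receiver of any dimension.

Third, for a rank-two state of any number of parties, the multipartite von Neumann entanglement of purification [10] is attained by giving the purifying qubit to one party.

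The main step is a separable operation with three outcomes. It takes a qubit encoded generically in two qubits and delivers it intact to one of the two holders, chosen at random. Chitambar, Cui and Lo [11] found an operation of this kind for particular W-class states. The remaining tools are known, and we credit them where they appear.

Section II proves (4), and Section III derives the closed forms. Section IV treats several parties. Section V gives the counterexamples, and Section VI lists open problems. The Appendix determines the weights for qubit-to-qubit channels.

All systems are finite dimensional and logarithms are in base two. We use $S_0=\log\operatorname{rank}$, $S_1=S$ and $S_\infty=-\log\|\cdot\|_\infty$.

## II. Output Spectrum of a Channel with Qubit Input

Throughout this section $\dim B=2$. We call $\alpha\in[0,1]$ *admissible* for a channel $\Lambda$ on $B$ if (4) holds for every $A$ and every state $\rho^{AB}$. We first treat channels whose output and environment are both qubits, and then remove the two restrictions in turn.

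### A. Stating majorization in terms of Schmidt tails

Spectra are listed in nonincreasing order and padded with zeros. For two probability vectors of this form, $x\prec y$ means that $\sum_{k>r}x_k\ge\sum_{k>r}y_k$ for every $r$. For states $\sigma_j$ and probabilities $\pi_j$, Ky Fan's inequality gives

$$
\lambda\Big(\sum_j\pi_j\sigma_j\Big)\prec\sum_j\pi_j\lambda(\sigma_j). \tag{6}
$$

Hence, if $\alpha_j$ is admissible for $\Lambda_j$, then $\sum_j\pi_j\alpha_j$ is admissible for $\sum_j\pi_j\Lambda_j$.

For a vector $\varphi\in X\otimes Y$, let $\tau_r(\varphi)$ be the sum of its squared Schmidt coefficients other than the $r$ largest. By the Eckart–Young theorem,

$$
\tau_r(\varphi)=\min\big\{\|\varphi-\xi\|^2:\ \xi\text{ has Schmidt rank at most }r\big\}. \tag{7}
$$

The next lemma is the monotonicity of these tails under separable operations, due to Gheorghiu and Griffiths [12].

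**Lemma 2 (Tails under product operators).** *Let $K_j=M_j\otimes N_j$, where $M_j:X\to X_j$ and $N_j:Y\to Y_j$. Suppose that $\sum_jw_jK_j^\dagger K_j=I$ with $w_j\ge0$. Then, for all $\varphi$ and $r$,*

$$
\tau_r(\varphi)\ge\sum_jw_j\,\tau_r(K_j\varphi).
$$

*Proof.* Let $\xi$ attain the minimum in (7). Each $K_j\xi$ has Schmidt rank at most $r$, so

$$
\|\varphi-\xi\|^2=\sum_jw_j\|K_j\varphi-K_j\xi\|^2\ge\sum_jw_j\,\tau_r(K_j\varphi).\qquad\blacksquare
$$

### B. Decoding a split qubit

In this subsection $E$ and $F$ are qubits. We call an isometry $U:B\to E\otimes F$ *regular* if its range is spanned by $e_0\otimes f_0$ and $e_1\otimes f_1$, where $\{e_0,e_1\}$ and $\{f_0,f_1\}$ are bases. These bases need not be orthogonal.

**Lemma 3 (Density).** *Every isometry $B\to E\otimes F$ is a limit of regular isometries.*

*Proof.* View $V_0=U|0\rangle$ and $V_1=U|1\rangle$ as $2\times2$ matrices. After an arbitrarily small perturbation, $V_0$ is invertible and $V_1V_0^{-1}$ has distinct eigenvalues. Let $P_0,P_1$ be its spectral projections. The span of $V_0,V_1$ is then the span of the rank-one matrices $P_0V_0,P_1V_0$. Their sum is invertible, so their left factors form a basis, and so do their right factors. Orthonormalizing the perturbed pair gives a regular isometry close to $U$. $\blacksquare$

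**Lemma 4 (A three-outcome decoder).** *Let $U$ be regular and let $\Lambda(X)=\operatorname{Tr}_FUXU^\dagger$. There are product operators*

$$
K_0:E\otimes F\to\mathbb C\otimes B,\qquad K_\pm:E\otimes F\to B\otimes\mathbb C,
$$

*and probabilities $w_0,w_+,w_-$ such that*

$$
K_jU=I_B\ \text{ for each }j,\qquad \sum_jw_jK_j^\dagger K_j=I_{EF},\qquad w_0=\|\Lambda(I)\|_\infty-1 .
$$

*Proof.* Normalize the vectors $e_i,f_i$, and choose their phases so that

$$
s:=\langle e_0|e_1\rangle\in[0,1),\qquad t:=\langle f_0|f_1\rangle\in[0,1).
$$

The unit vectors $b_i:=U^\dagger(e_i\otimes f_i)$ form a basis of $B$ with overlap $c:=st$.

*Step 1: the operators.* Define $K_j=M_j\otimes N_j$ by

$$
M_0e_i=1,\qquad N_0f_i=b_i,\qquad M_\pm e_i=(\pm1)^ib_i,\qquad N_\pm f_i=(\pm1)^i .
$$

Each $K_j$ sends $e_i\otimes f_i$ to $b_i$. Therefore $K_jU=I_B$.

*Step 2: the probabilities.* Set

$$
\alpha:=\frac{s(1-t^2)}{1-c^2},\qquad \beta:=\frac{t(1-s^2)}{1-c^2}.
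$$

These numbers are nonnegative and satisfy

$$
\alpha+c\beta=s,\qquad c\alpha+\beta=t,\qquad 1-\alpha-\beta=\frac{(1-s)(1-t)}{1+c}>0 .
$$

Thus $w_0:=\alpha$ and $w_\pm:=(1-\alpha\pm\beta)/2$ are probabilities, and

$$
(s,t)=w_0\,(1,c)+w_+\,(c,1)+w_-\,(-c,-1). \tag{8}
$$

*Step 3: completeness.* Write $G_x:=I+x\sigma$, where $\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Evaluated on the basis $\{e_i\otimes f_k\}$, the sesquilinear forms of

$$
I_{EF},\qquad K_0^\dagger K_0,\qquad K_+^\dagger K_+,\qquad K_-^\dagger K_-
$$

have the respective matrices

$$
G_s\otimes G_t,\qquad G_1\otimes G_c,\qquad G_c\otimes G_1,\qquad G_{-c}\otimes G_{-1}.
$$

All four are of the form $G_x\otimes G_y$ with $xy=c$. For such pairs,

$$
G_x\otimes G_y=I\otimes I+c\,\sigma\otimes\sigma+x\,\sigma\otimes I+y\,I\otimes\sigma .
$$

The right-hand side is affine in $(x,y)$. Hence (8) gives $\sum_jw_jK_j^\dagger K_j=I_{EF}$.

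*Step 4: the value of $w_0$.* The projector onto the range of $U$ is

$$
UU^\dagger=\sum_{i,k}(G_c^{-1})_{ik}\,|e_i\otimes f_i\rangle\langle e_k\otimes f_k|,\qquad G_c^{-1}=\frac{G_{-c}}{1-c^2}.
$$

Tracing out $F$ multiplies the off-diagonal coefficients by $t$. The matrix of the operator $\Lambda(I)$ in the basis $\{e_0,e_1\}$ is therefore

$$
\frac{G_{-ct}\,G_s}{1-c^2}=I+\frac{s-ct}{1-c^2}\,\sigma=I+\alpha\sigma .
$$

Its eigenvalues are $1\pm\alpha$. $\blacksquare$

### C. Explicit bound for a qubit output

We use the following dimension count twice. It is the usual argument behind rank bounds for extreme points, such as Parthasarathy's bound for states with fixed marginals [13].

**Lemma 5 (Rank reduction).** *Suppose that $M\ge0$ satisfies a system of at most seven homogeneous real linear equations. Then $M$ is a finite sum of positive semidefinite solutions of the same system, each of rank at most two.*

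*Proof.* We use induction on $k=\operatorname{rank}M$. Let $k\ge3$. The Hermitian solutions supported on the range of $M$ form a real space of dimension at least $k^2-7\ge2$. This space contains a traceless $H\ne0$. The set of $x$ with $M+xH\ge0$ is a compact interval with $0$ in its interior, and the rank is less than $k$ at both endpoints. So $M$ is a convex combination of two positive solutions of smaller rank. $\blacksquare$

**Proposition 6 (Qubit-to-qubit channels).** *If the input and output of $\Lambda$ are qubits, then $\alpha=\|\Lambda(I)\|_\infty-1$ is admissible for $\Lambda$.*

*Proof.* *Step 1: at most two Kraus operators.* In this case $\Lambda$ has a Stinespring isometry $U$ with a qubit environment $F$. Both sides of (4), with the stated $\alpha$, are continuous in $U$. By Lemma 3 we may assume that $U$ is regular.

Let $\psi^{ACB}$ purify $\rho^{AB}$ and put $\varphi=U\psi$. Apply Lemma 2 across the cut $AE:CF$ to the operators of Lemma 4, extended by the identity on $A$ and $C$. The vector $K_0\varphi$ is $\psi$ with the cut $A:CB$. The vectors $K_\pm\varphi$ are $\psi$ with the cut $AB:C$. Hence, for every $r$,

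$$
\sum_{k>r}\lambda_k(\varphi^{AE})\ \ge\ \alpha\sum_{k>r}\lambda_k(\rho^A)+(1-\alpha)\sum_{k>r}\lambda_k(\rho^{AB}).
$$

This is (4).

*Step 2: arbitrary Kraus rank.* The Choi state $J^{B'E}=(\mathrm{id}\otimes\Lambda)(\Phi_2)$ is a solution $M$ of

$$
\operatorname{Tr}_EM=(\operatorname{Tr}M)\,I/2,\qquad \operatorname{Tr}_{B'}M=(\operatorname{Tr}M)\,\Lambda(I/2).
$$

In each equation the two sides automatically have the same trace, so there are six real conditions in total. By Lemma 5, $\Lambda$ is a mixture of channels $\Lambda_j$ that have at most two Kraus operators and satisfy $\Lambda_j(I)=\Lambda(I)$. By Step 1, the same $\alpha$ is admissible for all of them. By (6), it is admissible for $\Lambda$. $\blacksquare$

### D. Arbitrary output systems

Ibinson, Linden and Winter [14] showed that an optimal purification needs ancillas of dimension at most the rank of the state. We need a version of this reduction that does not depend on the state.

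**Lemma 7 (Reduction to a qubit share).** *Let $U:B\to E\otimes F$ be any isometry. There are probabilities $\pi_j$ and isometries $U_j:B\to\mathbb C^2\otimes F$ such that*

$$
\operatorname{Tr}_E\,UXU^\dagger=\sum_j\pi_j\operatorname{Tr}_{\mathbb C^2}U_jXU_j^\dagger\qquad\text{for all }X. \tag{9}
$$

*Proof.* For a Hermitian operator $M$ on $E$, the condition $U^\dagger(M\otimes I_F)U\in\mathbb R\,I_B$ amounts to three real equations. It holds for $M=I_E$. Lemma 5 gives $I_E=\sum_jM_j$, where

$$
M_j\ge0,\qquad \operatorname{rank}M_j\le2,\qquad U^\dagger(M_j\otimes I_F)U=\pi_jI_B .
$$

The numbers $\pi_j$ are nonnegative and sum to one. If $\pi_j=0$, then $(M_j\otimes I_F)U=0$ and we omit that term. Otherwise write $M_j=\pi_jT_j^\dagger T_j$ with $T_j:E\to\mathbb C^2$. Then $U_j:=(T_j\otimes I_F)U$ is an isometry. Inserting $\sum_jM_j=I_E$ under the partial trace gives (9). $\blacksquare$

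**Theorem 8 (Majorization for a qubit input).** *For every channel $\Lambda$ with a qubit input $B$ and a finite dimensional output, there is an $\alpha\in[0,1]$ such that*

$$
\lambda\big((\mathrm{id}_A\otimes\Lambda)(\rho^{AB})\big)\prec\alpha\,\lambda(\rho^A)+(1-\alpha)\,\lambda(\rho^{AB})
$$

*for every finite dimensional $A$ and every state $\rho^{AB}$.*

*Proof.* Apply Lemma 7 to a Stinespring isometry $U$ of $\Lambda$. Each $\Lambda_j(X):=\operatorname{Tr}_FU_jXU_j^\dagger$ is a qubit-to-qubit channel. Let $\alpha_j$ be its weight from Proposition 6, and set $\alpha=\sum_j\pi_j\alpha_j$. This number does not depend on $\rho^{AB}$.

Let $\psi^{ACB}$ purify $\rho^{AB}$, and put $\varphi=U\psi$ and $\varphi_j=U_j\psi$. By (9), $\varphi^{CF}=\sum_j\pi_j\varphi_j^{CF}$. Complementary marginals of a pure state have the same nonzero spectrum. Using (6) and then Proposition 6, we find

$$
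\begin{aligned}
\lambda(\varphi^{AE})=\lambda(\varphi^{CF})&\prec\sum_j\pi_j\lambda(\varphi_j^{CF})=\sum_j\pi_j\,\lambda\big((\mathrm{id}_A\otimes\Lambda_j)(\rho^{AB})\big)\\
&\prec\alpha\,\lambda(\rho^A)+(1-\alpha)\,\lambda(\rho^{AB}).\qquad\blacksquare
\end{aligned}
$$

**Remark 9 (The two endpoints).** Uhlmann's majorization theorem says that $\alpha=0$ is admissible for unital channels. Nielsen and Kempe [15] proved that a separable state is majorized by its marginals, so $\alpha=1$ is admissible for entanglement-breaking channels. Theorem 8 places every channel on a qubit between these two cases.

## III. Closed Forms for $\mathrm{EoP}_p$ and $\upsilon_p$

For ordered probability vectors, the relation $x\prec\alpha y+(1-\alpha)z$ implies

$$
S_p(x)\ge\min\{S_p(y),S_p(z)\},\qquad 0\le p\le\infty. \tag{10}
$$

For $1<p\le\infty$, this holds because the $\ell_p$ norm is symmetric and convex. For $0<p\le1$, it holds because $\sum_kx_k^p$ and the Shannon entropy are symmetric and concave. For $p=0$, a vanishing tail of $x$ forces the same tail of $y$ or of $z$ to vanish.

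**Theorem 10 (Rank-two states).** *Let $\rho^{AC}$ be a finite dimensional state of rank at most two. For every $0\le p\le\infty$,*

$$
\mathrm{EoP}_p(A:C)_\rho=\min\{S_p(\rho^A),S_p(\rho^C)\}.
$$

*Proof.* Choose a purification with $\dim B=2$. Then $\lambda(\rho^{AB})=\lambda(\rho^C)$. By Theorem 8 and (10), every channel in (1) gives at least the stated minimum. The reverse inequality is (2). $\blacksquare$

**Corollary 11 (Closed form for $\upsilon_p$).** *For every CP map $\Omega$ with a qubit input and every $1\le p\le\infty$,*

$$
\upsilon_p(\Omega)=\max\big\{\|\Omega(I_2/2)\|_p,\ \|(\Omega\otimes\mathrm{id})(\Phi_2)\|_p\big\}.
$$

*Proof.* We may assume that $\Omega\ne0$ and rescale it so that $\rho^{AB}=(\Omega\otimes\mathrm{id})(\Phi_2)$ is a state. Then $\rho^A=\Omega(I_2/2)$. Theorem 8 gives

$$
\|(\Omega\otimes\Lambda)(\Phi_2)\|_p\le\alpha\|\rho^A\|_p+(1-\alpha)\|\rho^{AB}\|_p ,
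$$

and the claim follows from (3). $\blacksquare$

**Remark 12 (The transpose-depolarizing channel).** Let $\Gamma_t(X)=tX^T+(1-t)\operatorname{Tr}(X)I_d/d$. For $d=2$ and $-1\le t\le1/3$, its Choi state has the eigenvalue $(1+t)/4$ three times and the eigenvalue $(1-3t)/4$ once. Therefore, for $1\le p<\infty$,

$$
\upsilon_p(\Gamma_t)=\max\Big\{2^{1/p-1},\ \tfrac14\big[3(1+t)^p+(1-3t)^p\big]^{1/p}\Big\}.
$$

In [2] this expression appears as a lower bound for all $p$ and as an equality for $p=2$.

We turn to dense coding, with the sender holding $B$ and the receiver holding $A$. The single-copy quantum advantage of [9] is

$$
\Delta_{\rm dc}(\rho^{AB}):=S(\rho^A)-\inf_\Lambda S\big((\mathrm{id}_A\otimes\Lambda)(\rho^{AB})\big).
$$

**Corollary 13 (Dense coding with qubit senders).** *If $B$ is a qubit, then*

$$
\Delta_{\rm dc}(\rho^{AB})=\max\{0,\ S(\rho^A)-S(\rho^{AB})\}.
$$

*More generally, if $B_1,\dots,B_n$ are qubits and $0\le p\le\infty$, then*

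$$
\inf_{\Lambda_1,\dots,\Lambda_n}S_p\big((\mathrm{id}_A\otimes\Lambda_1\otimes\cdots\otimes\Lambda_n)(\rho^{AB_1\cdots B_n})\big)=\min_{T\subseteq\{1,\dots,n\}}S_p(\rho^{AB_T}),
$$

*where $B_T=\bigotimes_{i\in T}B_i$.*

*Proof.* Apply Theorem 8 to $\Lambda_1$, taking $A$ together with the outputs of the other channels as the reference system. By (10), we can replace $\Lambda_1$ by the identity or by the trace without increasing the entropy. Repeating this for $\Lambda_2,\dots,\Lambda_n$ proves the second formula, since every subset $T$ is itself an allowed choice. The first formula is the case $n=p=1$. $\blacksquare$

In particular, both single-copy questions on Werner states in [9, Example 1] have a negative answer. Pre-processing neither enlarges the range of useful states nor increases a positive advantage.

## IV. A Formula for Any Number of Parties

Let $\psi^{A_1\cdots A_nB}$ purify $\rho^{A_1\cdots A_n}$. The multipartite entanglement of purification of Umemoto and Zhou [10] is

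$$
\Delta_P(\rho):=\inf_{U:B\to E_1\otimes\cdots\otimes E_n}\ \sum_{i=1}^nS(A_iE_i)_{U\psi},
$$

where $U$ ranges over isometries. Minimizing each term separately is not enough, because the parties cannot all discard $B$ at once. The explicit weight of Proposition 6 records this constraint. The next lemma is a version of the polygon inequality for one-qubit marginals [16].

**Lemma 14 (A constraint on the weights).** *Let $B,E_1,\dots,E_n$ be qubits, let $U:B\to E_1\otimes\cdots\otimes E_n$ be an isometry, and let $\Lambda_i$ be the induced channel from $B$ to $E_i$. The numbers $\eta_i:=2-\|\Lambda_i(I)\|_\infty\in[0,1]$ satisfy $\sum_i\eta_i\ge1$.*

*Proof.* Put $\omega=UU^\dagger/2$, and let $P_i$ project $E_i$ onto a top eigenvector of $\omega^{E_i}$. Then $\eta_i/2=\operatorname{Tr}\omega(I-P_i)$. The projectors commute, so

$$
\sum_i(I-P_i)\ge I-P_1\cdots P_n .
$$

Their product has rank one, so $\operatorname{Tr}(\omega P_1\cdots P_n)\le\|\omega\|_\infty=1/2$. Taking the trace of the displayed inequality against $\omega$ proves the claim. $\blacksquare$

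**Theorem 15 (Multipartite rank-two states).** *Let $n\ge2$, and let $\rho^{A_1\cdots A_n}$ be a finite dimensional state of rank at most two. Write $\bar A_k$ for all parties other than $A_k$. Then*

$$
\Delta_P(\rho)=\min_{1\le k\le n}\Big[S(\bar A_k)+\sum_{i\ne k}S(A_i)\Big].
$$

*Proof.* Take $\dim B=2$ and set $x_i:=S(A_iB)-S(A_i)$. Since $S(A_iB)=S(\bar A_i)$, the claimed value is $\sum_iS(A_i)+\min_kx_k$. It is attained by giving $B$ to a party that minimizes $x_k$. For the lower bound, fix an isometry $U$.

*Step 1: reduction to qubit shares.* Apply Lemma 7 with $E=E_1$ and $F=E_2\otimes\cdots\otimes E_n$. By (9), every marginal of $U\psi$ that does not contain $E_1$ is the average of the corresponding marginals of the states $U_j\psi$. This covers $A_iE_i$ for $i\ne1$. It also covers the complement of $A_1E_1$, whose entropy equals $S(A_1E_1)$. By concavity, some $U_j$ has an entropy sum no larger than that of $U$. Repeating the argument for each party, we may assume that every $E_i$ is a qubit.

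*Step 2: a linear lower bound.* Proposition 6 and concavity of the entropy give

$$
S(A_iE_i)\ge S(A_i)+\eta_ix_i ,
$$

with $\eta_i$ as in Lemma 14. Let $x_k$ be the smallest of the $x_i$. It remains to show that $\sum_i\eta_ix_i\ge x_k$.

*Case 1: $x_k\ge0$.* Lemma 14 gives $\sum_i\eta_ix_i\ge x_k\sum_i\eta_i\ge x_k$.

*Case 2: $x_k<0$.* For $i\ne k$, weak monotonicity states that $S(A_iB)+S(A_kB)\ge S(A_i)+S(A_k)$. Hence $x_i\ge-x_k>0$, and $\sum_i\eta_ix_i\ge\eta_kx_k\ge x_k$. $\blacksquare$

## V. Larger Purifying Systems and Tensor Powers

The first example below is a special case of [4]. The second lies in the transpose-depolarizing family, for which [2] proved equality in (3) at $p=2$.

**Proposition 16 (Failure beyond a qubit).**

*(i) There is a rank-three state of two qubits for which (2) is strict for every $0<p\le\infty$.*

*(ii) For every $d\ge3$ and $t=-1/(d-1)$, inequality (3) is strict for $\Gamma_t$ at all sufficiently large $p$.*

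*Proof.* (i) Take the uniform mixture of $|00\rangle$, $|01\rangle$ and $|10\rangle$. Both marginals have spectrum $(2/3,1/3)$. The purification in which each party's ancilla holds a copy of that party's bit has coefficient matrix

$$
\frac1{\sqrt3}\begin{pmatrix}1&1\\1&0\end{pmatrix}.
$$

Its squared singular values are $(3\pm\sqrt5)/6$. The larger one exceeds $2/3$, so every Rényi entropy of positive order is strictly smaller than that of the marginals.

(ii) The Choi state of $\Gamma_t$ is $(I-\Pi)/(d(d-1))$, where $\Pi$ is the flip operator. For $d\ge3$, the right-hand side of (3) at $p=\infty$ is therefore $1/d$.

Let $\Lambda$ have the Kraus operators $|1\rangle\langle1|+|2\rangle\langle2|$ and $|1\rangle\langle j|$ for $3\le j\le d$. The compression of $(\mathrm{id}\otimes\Lambda)(I-\Pi)$ to the span of $|2,1\rangle$ and $|1,2\rangle$ is

$$
\begin{pmatrix}d-1&-1\\-1&1\end{pmatrix}.
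$$

Its largest eigenvalue exceeds $d-1$. Hence $\|(\Gamma_t\otimes\Lambda)(\Phi_d)\|_\infty>1/d$, and continuity in $p$ gives the claim. $\blacksquare$

Together with Theorem 10 and Corollary 11, this answers Problem 1.

It remains to ask whether (5) survives under tensor powers. Nonadditivity is known for $0\le p<1$ on classical two-qubit states [4]. At $p=1$ it is known for full-rank Werner states [5], following the numerical evidence of Chen and Winter [17]; see also [18] and the discussion of it in [5]. Theorem 10 shows that rank two already suffices. As in [17], we exploit a point where two different purifications tie.

**Proposition 17 (Failure for tensor powers).** *Let $\rho^{AC}$ be the equal mixture of the two-qutrit states*

$$
|\psi_0\rangle=\sqrt{\tfrac23}\,|0,2\rangle+\sqrt{\tfrac13}\,|2,1\rangle,\qquad
|\psi_1\rangle=\sqrt{\tfrac23}\,|2,0\rangle+\sqrt{\tfrac13}\,|1,2\rangle .
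$$

*For each $p\in(0,\infty)$ with $p\ne2$, and all sufficiently large odd $n$,*

$$
\mathrm{EoP}_p(\rho^{\otimes n})<n\,\mathrm{EoP}_p(\rho).
$$

*Proof.* The $A$-marginals of $\psi_0$ and $\psi_1$ are diagonal, with entries $P_0=(\frac23,0,\frac13)$ and $P_1=(0,\frac13,\frac23)$. Their $C$-marginals are $P_1$ and $P_0$, respectively. By Theorem 10,

$$
\mathrm{EoP}_p(\rho)=S_p(P),\qquad P:=\tfrac12(P_0+P_1)=\tfrac16(2,1,3).
$$

Purify $\rho^{\otimes n}$ as $2^{-n/2}\sum_x|\psi_{x_1}\rangle\cdots|\psi_{x_n}\rangle|x\rangle$, and fix $b\in\{0,1\}$. Let $|\bot\rangle$ be a unit vector orthogonal to all bit strings. Split the purifying system by

$$
|x\rangle\mapsto
\begin{cases}
|\bot\rangle_E\,|x\rangle_F&\text{if the majority bit of }x\text{ is }b,\\
|x\rangle_E\,|\bot\rangle_F&\text{otherwise.}
\end{cases}
$$

The two branches have orthogonal supports on both sides of the cut. The squared Schmidt coefficients of the first branch are the eigenvalues of its marginal on $A^n$. Those of the second are the eigenvalues of its marginal on $C^n$. Flipping all bits shows that these two diagonal matrices are equal. The spectrum across the cut therefore consists of two copies of

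$$
Y_b(a)=P^{\otimes n}(a)\,g_b(a),\qquad a\in\{0,1,2\}^n .
$$

By Bayes' rule, $g_b(a)$ is the probability of majority $b$ for independent bits with

$$
\Pr(x_i=0\mid a_i)=1,\ 0,\ \tfrac13\qquad\text{for }a_i=0,\ 1,\ 2. \tag{11}
$$

*Case 1: $p\ne1,2$.* The entropy of this purification is

$$
nS_p(P)+\frac1{1-p}\log\big(2\,\mathbb E\,[g_b(a)^p]\big), \tag{12}
$$

where the $a_i$ are independent with law proportional to $(2^p,1,3^p)$. Under this law and (11), the bits $x_i$ are independent and identically distributed. Their bias $\Pr(x_i=0)-\Pr(x_i=1)$ has the sign of $2^p-1-3^{p-1}$. This function vanishes at $p=1$ and $p=2$. Its derivative has only one zero, so it vanishes nowhere else.

By the law of large numbers, $\mathbb E\,g_b$ tends to $1$ for one value of $b$ and to $0$ for the other. Since $0\le g_b\le1$, the quantities $\mathbb E\,[g_b^p]$ have the same limits. For $p>1$, choose the first value of $b$; the last term of (12) then tends to $-1/(p-1)$. For $p<1$, choose the second; the last term then tends to $-\infty$.

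*Case 2: $p=1$.* A direct calculation gives, for $x\in\{0,1\}$,

$$
-\sum_aP_x(a)\log P(a)=S(P)-(-1)^x\kappa,\qquad \kappa:=\tfrac16\log\tfrac43>0 .
$$

Take $b=0$. The entropy of the purification is $1+S(2Y_0)$. By Gibbs' inequality it is at most

$$
1-\sum_a2Y_0(a)\log P^{\otimes n}(a)=1+nS(P)-\kappa\,\mathbb E\Big|\sum_{i=1}^n(-1)^{x_i}\Big| ,
$$

where $x$ is now uniform on $\{0,1\}^n$. The expectation grows like $\sqrt n$, which proves the claim. $\blacksquare$

## VI. Discussion and Open Problems

When the purifying system is a qubit, dividing it between two parties never gives a smaller Rényi entropy than handing it to the better-placed one. This requires no symmetry of the state and no special order. The reason is identity (8): the Gram matrix of a regular splitting is a mixture of the Gram matrices of trivial splittings. A dimension count then extends the resulting majorization to every channel on a qubit.

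Several questions remain.

1. The Appendix determines all admissible weights for a qubit output. Its two necessary conditions hold for any output dimension. We do not know whether they remain sufficient.
2. The proof of Theorem 15 uses concavity and weak monotonicity of the von Neumann entropy. We have not proved a Rényi version for three or more parties.
3. Theorem 10 is a single-copy result, and Proposition 17 shows that regularization can lower its value. We do not have a formula for the regularized von Neumann quantity on rank-two states, even for the state in that proposition.

## Appendix: Admissible Weights for Qubit-to-Qubit Channels

**Proposition 18 (The exact interval).** *Let $\Lambda$ be a qubit-to-qubit channel with Choi state $J$, and set $\beta(\Lambda):=\max\{0,\,2\|J\|_\infty-1\}$. A weight $\alpha\in[0,1]$ is admissible for $\Lambda$ if and only if*

$$
\|\Lambda(I)\|_\infty-1\ \le\ \alpha\ \le\ 1-\beta(\Lambda).
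$$

*Proof.* For necessity, compare the largest eigenvalues in (4). A trivial system $A$ with $\rho^B=I/2$ gives the lower bound, and $\rho^{AB}=\Phi_2$ gives the upper bound.

The admissible weights form a convex set, and the lower endpoint is admissible by Proposition 6. It remains to show that $1-\beta$ is admissible, where $\beta=\beta(\Lambda)$.

*Case 1: at most two Kraus operators.* The complementary channel $\Lambda^c$ has a qubit output $F$, and $\|\Lambda^c(I)\|_\infty=2\|J\|_\infty=1+\beta$. Let $\varphi=U\psi$ as before, and apply Proposition 6 to $\Lambda^c$ with reference system $C$. This gives

$$
\lambda(\varphi^{AE})=\lambda(\varphi^{CF})\prec\beta\,\lambda(\rho^C)+(1-\beta)\,\lambda(\rho^{CB})=\beta\,\lambda(\rho^{AB})+(1-\beta)\,\lambda(\rho^A).
$$

*Case 2: $\|J\|_\infty\le1/2$.* Here $J\le J^{B'}\otimes I_E$. For two qubits this reduction criterion implies separability [19]. Thus $\Lambda$ is entanglement breaking, and $\alpha=1$ is admissible by Remark 9.

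*Case 3: $\|J\|_\infty>1/2$.* We write $\Lambda$ as a mixture of channels from Case 1. The spectral decomposition of $J$ gives Kraus operators that are orthogonal in the Hilbert–Schmidt inner product. The largest one, $K$, has $\|K\|_2^2=1+\beta$. Unitaries before and after $\Lambda$ do not affect admissibility, so we may take $K=\operatorname{diag}(\sqrt a,\sqrt b)$. Since $a,b\le1$ and $a+b=1+\beta>1$, both $a$ and $b$ are positive.

Put $\hat K=\operatorname{diag}(\sqrt b,\sqrt a)$. Then

$$
K^2+\hat K^2=(1+\beta)I,\qquad K^\perp=\{H\hat K:\operatorname{Tr}H=0\}.
$$

The space $K^\perp$ has real dimension six. Its elements with Hermitian $H$ form a real subspace of dimension three, which meets every complex subspace of dimension at least two nontrivially.

If $L_1\neq0$ lies in the span of the Kraus operators of a CP map, we can subtract a positive multiple of $L_1(\cdot)L_1^\dagger$ so that the map stays CP and its Kraus rank drops. Apply this repeatedly to $\Lambda-K(\cdot)K^\dagger$. We obtain a Kraus representation of $\Lambda$ consisting of

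- the operator $K$;
- at most two operators $L_j=H_j\hat K$, with $H_j$ nonzero, Hermitian and traceless;
- one further operator $L\in K^\perp$, possibly zero.

Write $H_j^2=m_jI$ and $m=\sum_jm_j$. Then $L_j^\dagger L_j=m_j\hat K^2$, and trace preservation gives

$$
\|L\|_2^2=2-(1+m)(1+\beta).
$$

In particular $m<1$. Group the Kraus operators into the orthogonal pairs $(\sqrt{m_j}\,K,L_j)$ and $(\sqrt{1-m}\,K,L)$. Each pair of the first kind defines a multiple of a channel, because $m_jK^2+L_j^\dagger L_j=m_j(1+\beta)I$. Hence so does the last pair. This writes $\Lambda=\sum_k\pi_k\Lambda_k$, with every $\Lambda_k$ as in Case 1.

For an orthogonal pair, $2\pi_k\beta(\Lambda_k)$ is the absolute difference of the two squared Hilbert–Schmidt norms. This difference is zero for pairs of the first kind. For the last pair it is

$$
(1-m)(1+\beta)-\|L\|_2^2=2\beta .
$$

Therefore $\sum_k\pi_k\beta(\Lambda_k)=\beta$. By Case 1 and (6), the weight $1-\beta$ is admissible. $\blacksquare$
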